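# WHEN IS A DIRICHLET PRIOR SIEVE INDISTINGUISHABLE FROM ITS PARAMETRIC LIMIT?

Claude

*Autonomous unpublished manuscript*

*Abstract:* A mixture with $N$ components and uniform Dirichlet weights generates nearly i.i.d. data when $N\gg n^2$, because the $n$ observations are then unlikely to share a component. We ask how large $N$ really has to be. We allow any kernel, any base measure, and symmetric Dirichlet weights with parameter at most one, including the Dirichlet process. When the total mass is at least $10n$, we bound the Hellinger distance to the i.i.d. law from above and below in terms of an explicit expected number of visible ties. This determines the order of the critical sample size for every fixed nondegenerate kernel and base measure. For univariate normal mixtures with uniform weights and the conjugate base measure, the critical dimension is $n\sqrt{\log n}$, and we find the limiting total variation distance. With a normal prior for the mean and an independent gamma prior of shape $\beta/2<1/2$ for the variance, it is $n^{\gamma(\beta)}$. The exponent $\gamma$ has infinitely many linear pieces, one for each size of tie.

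*Key words and phrases:* Birthday bound, Bose-Einstein distribution, Dirichlet process, Hellinger distance, method of sieves, Poisson cluster process.

## 1. Introduction

A normal mixture with $N$ components, i.i.d. atoms from a base measure $H$ and Dirichlet weights can be viewed as a Bayesian sieve. Ishwaran and Zarepour (2002) showed that with uniform weights this sieve collapses, as $N$ grows, to the parametric model in which each observation has its own parameter drawn from $H$. They proved two forms of the collapse. The posterior mean of the mixing distribution reverts to $H$ if $N\gg n$ (their Theorem 5). The marginal law of the data merges in total variation with the i.i.d. law if $N\gg n^2$ (their Theorem 4).

This paper is about the range between these two conditions. There the Bose-Einstein allocation of observations to components produces about $n^2/N$ ties, but the ties are seen only through the noise of the kernel. Can the data reveal that they are there? Equivalently, for which $N$ can any test, or a Bayes factor, separate the sieve from its limit?

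The answer is governed by the expected number of *visible* ties, in which each tied group is weighted by the odds, capped at one, that it is a true group and not a coincidence. For a fixed base measure, $N\gg n^2$ is never necessary. However, $N\gg n$ is not sufficient even for the conjugate prior used by Escobar and West (1995). For normal mixtures with uniform weights, as $N\to\infty$, the transition occurs at the following dimensions.

| Base measure $H$ | Order of the critical $N$ |
|---|---|
| Compact support in $\Re\times(0,\infty)$, not a point mass | $n$ |
| Normal-inverse-gamma | $n\sqrt{\log n}$ |
| Normal-inverse-Wishart, dimension $d\ge2$, $m>d-1$ degrees of freedom | $n^{2m/(2m-d+1)}$ |
| Normal mean, independent gamma variance of shape $\beta/2$, $0<\beta<1$ | $n^{\gamma}$, $\gamma=\max_{k\ge2}\frac{k(k-1-\beta)}{(k-1)^2}$ |

In the last row $k$ is the size of the ties that give the sieve away. Nearly all ties are pairs, yet any $k$ can be decisive.

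The closest earlier work concerns sampling without replacement. In the absence of noise, the birthday bound is sharp for large alphabets and improvable for small ones (Stam (1978), Diaconis and Freedman (1980)). Tang and Polyanskiy (2023) and Han and Niles-Weed (2024) showed that noise can act like a small alphabet. Liang and Han (2025) sharpened the resulting $\chi^2$ bounds, with matching lower bounds for the worst case over several families of kernels. For finite approximations to nonparametric priors, Nguyen, Huggins, Masoero, Mackey and Broderick (2020) bound the distance between marginals for worst-case likelihoods. Our urn is different from those in the first group of papers, and our results do not contain theirs. What is new is a two-sided estimate, with universal constants, for each individual kernel and base measure. It needs no finite $\chi^2$ information, and that information is infinite in the last three rows of the table.

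### 1.1. Hierarchical form of the model

Let $\phi(\cdot|y)$ be a jointly measurable family of densities with respect to a $\sigma$-finite measure $dx$ on $\Re^d$. Consider
$$
(X_i|Y_i)\overset{\rm ind}{\sim}\phi(\cdot|Y_i),\qquad (Y_i|Q)\overset{\rm iid}{\sim}Q,\qquad Q=\sum_{k=1}^Np_k\delta_{Z_k},\tag{1}
$$
where the $Z_k$ are i.i.d. from $H$ and independent of $\mathbf p\sim{\rm Dirichlet}(a,\ldots,a)$. We assume $0<a\le1$ and call $\alpha=Na$ the total mass. Uniform weights have $a=1$ and $\alpha=N$. We also allow $a=0$, meaning that $Q$ is the Ferguson (1973) Dirichlet process with parameter $\alpha H$. Throughout, $\alpha\ge1$ and
$$t=n/\alpha .$$

A group of $k$ observations from one component has the law $F_k$ with density
$$f_k(x_1,\ldots,x_k)=\int\prod_{i=1}^k\phi(x_i|y)\,H(dy).$$
Integrating out $Q$ partitions the observations into blocks by an urn scheme. Observation $i+1$ joins a given block of size $k$ with probability $(k+a)/(\alpha+i)$, and starts a new block if it joins none. Given the partition, the blocks are independent with laws $F_k$.

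Write $M_n$ for the law of $(X_1,\ldots,X_n)$, and put $F=F_1$. The parametric limit is the product law $F^n$. We call $(\phi,H)$ *nondegenerate* if $F_2\ne F^2$. We use the distances
$$\|P-P'\|=\sup_A|P(A)-P'(A)|,\qquad h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2,$$
which satisfy $\|P-P'\|\le h(P,P')$. Both distances between $M_n$ and $F^n$ are nondecreasing in $n$.

### 1.2. Outline of paper

Section 2 states the general bounds and derives the critical sample size. Section 3 proves the bounds by passing to a Poisson cluster process, and gives conditions for an exact limit. Sections 4 and 5 treat conjugate priors and gamma priors. The remaining proofs are in the Appendix.

## 2. Visible Ties and the Critical Sample Size

Let $c_1=1$ and $c_k=(1+a)(2+a)\cdots(k-1+a)$, so that $1/k\le c_k/k!\le1$. We discard the $F$-null set on which $f_1$ is zero or infinite, and define
$$
w_k(x)=\frac{c_k}{\alpha^{k-1}}\,\frac{f_k(x_1,\ldots,x_k)}{f_1(x_1)\cdots f_1(x_k)},\qquad e_k=\int\min(1,w_k)\,dF_k .
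$$
For the Dirichlet process, $w_k(x)$ is exactly the posterior odds that $x_1,\ldots,x_k$ form one block and not $k$ singletons. Thus $e_k$ measures the chance that a true tie of size $k$ looks like one. For real $n>0$ put
$$
\Delta_k(n)=\frac{n^k}{k!}\int w_k\min(1,w_k)\,dF^k=\frac{c_k}{k!}\,\alpha t^ke_k,\qquad \Delta(n)=\sum_{k\ge2}\Delta_k(n).\tag{2}
$$
The factor $c_k\alpha t^k/k!$ is the expected number of tied $k$-sets in the Poisson version of (1) described in Section 3. We therefore call $\Delta(n)$ the expected number of visible ties. Replacing every $e_k$ by one gives back the birthday order $n^2/\alpha$.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every $\phi$, $H$, $a\in[0,1]$ and integer $2\le n\le\alpha/10$,*
$$
c\min\{1,\Delta(n/4)\}-Ct^2-2e^{-n/6}\ \le\ h^2(M_n,F^n)\ \le\ C\Delta(2n),\tag{3}
$$
$$
\|M_n-F^n\|\ \ge\ 1-\frac{64}{\Delta(n/4)}-Ct-e^{-n/6}.\tag{4}
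$$

The term $Ct^2$ cannot be dropped: if $H$ is a point mass, then $M_n=F^n$ while $\Delta(n/4)\asymp t^2$.

Define the *critical sample size*
$$n_c=\alpha\,\inf_{k\ge2}\,(\alpha e_k)^{-1/k}.\tag{5}$$
We have $w\min(1,w)\ge w^2/(1+w)$, and the right side is convex. Since $\int w_2\,dF^2=c_2/\alpha$, Jensen's inequality gives $e_2\ge c_2/(\alpha+c_2)\ge1/(2\alpha)$. Together with $e_k\le1$, this yields
$$\Delta(2n)\ge t^2,\qquad \sqrt\alpha\le n_c\le\sqrt2\,\alpha.\tag{6}$$

**Corollary 1.** *Let $\alpha\to\infty$, with $n$, $a\in[0,1]$, $\phi$ and $H$ allowed to vary.*

(a) *If $n/n_c\to0$, then $\|M_n-F^n\|\to0$.*

(b) *If $n/n_c\to\infty$, then $\|M_n-F^n\|\to1$, provided that either $n_c/\alpha\to0$ or $(\phi,H)$ is fixed and nondegenerate.*

See the Appendix for the proof.

**Remark 1.** For fixed $(\phi,H)$, dominated convergence gives $e_2\to0$. The terms of (5) with $k\ge3$ are at least $\alpha^{2/3}$, so $n_c/\sqrt\alpha\to\infty$. Hence the total variation conclusion in Theorem 4 of Ishwaran and Zarepour (2002) always holds under $n^2=O(N)$. Our Theorem 4, with $\beta$ near zero, shows that no exponent below 2 works for all $H$.

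### 2.1. A bound based on one observation

All the $e_k$ can be bounded by a single integral,
$$T=\int\min\Big\{\alpha f_1(x),\ \frac{f_2(x,x)}{f_1(x)}\Big\}\,dx\ \ge1 .$$
Without the truncation, $T-1$ would be the $\chi^2$ information between $X_1$ and $Y_1$.

**Lemma 1.** *For $k\ge2$, $\alpha e_k\le k^2T$. Consequently $\Delta_k(n)\le k^2t^kT$ and $n_c\ge\alpha/(3\sqrt T)$.*

**Proof.** Let $r_i=f_i(x_1,\ldots,x_i)/\{f_{i-1}(x_1,\ldots,x_{i-1})f_1(x_i)\}$. Then $w_k\le\prod_{i=2}^k(ir_i/\alpha)$, so
$$\min(1,w_k)\le\sum_{i=2}^ki\min(1,r_i/\alpha).$$
The Cauchy-Schwarz inequality gives $f_i(z,x)^2\le f_{i-1}(z)f_{i+1}(z,x,x)$. Integrating over $z$ shows that, under $F_k$,
$$E(r_i\,|\,X_i=x)\le f_2(x,x)/f_1(x)^2 .$$
By Jensen's inequality, $E\min(1,r_i/\alpha)\le T/\alpha$. Now sum over $i$. The last claim uses $k^{2/k}\le3$. ∎

For the univariate normal kernel, suppose that $H$ has compact support in $\Re\times(0,\infty)$. Then $f_2(x,x)/f_1(x)$ is at most the supremum of $\phi(x|y)$ over that support, which is integrable. Thus $n_c\asymp\alpha$, which is the first row of the table.

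## 3. Bounds for Poisson Cluster Processes

We use three standard facts about a Poisson process $\zeta$ with finite intensity measure $\lambda$. See Last and Penrose (2011, Theorem 1.1; 2017, Chapters 4, 18 and 19). Put $D_xG(\zeta)=G(\zeta+\delta_x)-G(\zeta)$, and $D^j_x=D_{x_1}\cdots D_{x_j}$ for a $j$-tuple $x$.

**(P1)** *Mecke's formula.* For nonnegative $G$, the expected sum of $G(\zeta,x)$ over ordered $j$-tuples $x$ of distinct points of $\zeta$ is $\int EG(\zeta+\delta_{x_1}+\cdots+\delta_{x_j},x)\,\lambda^j(dx)$.

**(P2)** If $EG(\zeta)^2<\infty$, then ${\rm Var}\,G(\zeta)=\sum_{j\ge1}\frac1{j!}\int\{ED_x^jG(\zeta)\}^2\lambda^j(dx)$.

**(P3)** If $\zeta_s$ has intensity $(1-s)\lambda_0+s\lambda_1$, its law is continuously differentiable in $s$ in total variation. For bounded $G$, $\frac d{ds}EG(\zeta_s)=\int ED_xG(\zeta_s)\,(\lambda_1-\lambda_0)(dx)$.

For the Poisson constructions, $n$ is any real number with $1\le n\le\alpha/10$, and $\nu=nF$. Take weights $u$ from a Poisson process with intensity $\alpha u^{a-1}e^{-u}du/\Gamma(1+a)$. Give each weight an independent atom $Z\sim H$ and a block of Poisson$(tu)$ observations from $\phi(\cdot|Z)$. The nonempty blocks form a Poisson process. Its intensity $\Lambda_1$, on blocks of size $k$, is
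$$
\lambda_kF_k=\frac{v_k\,\nu^k}{k!},\qquad \lambda_k=\frac{\alpha c_kt^k}{k!(1+t)^{k+a}},\qquad v_k=\frac{w_k}{(1+t)^{k+a}} .
$$
Let $\Lambda_0$ be the measure $\nu$ on blocks of size one, and put $\Lambda_s=(1-s)\Lambda_0+s\Lambda_1$. Let $P_s$ be the law of the point process $\eta$ obtained by pooling the blocks of a Poisson process with intensity $\Lambda_s$. We write $E_s$ for expectation in this construction. In particular, $P_0$ is the Poisson law with intensity $\nu$.

The definitions and the binomial series give, for $k\ge j\ge1$ and $0\le z<1$,
$$
\int w_k(x,x')\,\nu^{k-j}(dx')=\frac{c_k}{c_j}t^{k-j}w_j(x),\qquad \sum_{k\ge j}\frac{c_k}{c_j}\frac{z^{k-j}}{(k-j)!}=(1-z)^{-j-a}.\tag{7}
$$
In particular $\sum k\lambda_k=n$ and $\sum k^2\lambda_k=n(1+c_2t)$. So $\eta$ has mean measure $\nu$ for every $s$. By the Cauchy-Schwarz inequality within each block $B$,
$$
\int\Big(\sum_{x\in B}\psi(x)\Big)^2\Lambda_s(dB)\le(1+2t)\int\psi^2d\nu .\tag{8}
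$$

For a sequence of nonnegative symmetric functions $(g_k)_{k\ge2}$, define
$$
\hat g_j(x)=\sum_{k\ge\max(j,2)}\frac1{(k-j)!}\int g_k(x,x')\,\nu^{k-j}(dx'),\qquad j\ge0 .
$$
By (7) with $z=t/(1+t)$,
$$\hat v_1=1-v_1,\qquad \hat v_j=w_j\quad(j\ge2).\tag{9}$$

### 3.1. Upper bound

A direct second moment calculation fails, because the $\chi^2$ divergence of $P_1$ from $P_0$ is infinite already for the number of points. We differentiate along $P_s$ instead, and let the singleton blocks supply the smoothing. Interpolation and expansion in differences are classical in Poisson approximation (Deheuvels and Pfeifer (1986), Roos (2003)). The point here is that (P2) controls all orders of difference at once.

**Proposition 1.** $h^2(P_1,P_0)\le4\Delta(2n)$.

**Proof.** Let $|G|\le1$. Apply (P3) to the process of blocks, and expand
$$G(\eta+\delta_{x_1}+\cdots+\delta_{x_k})-G(\eta)=\sum_{\emptyset\ne I\subset\{1,\ldots,k\}}D^{|I|}_{x_I}G(\eta).$$
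By (9), the terms with $|I|=1$ cancel against the change in the intensity of singletons. What remains is
$$
\frac d{ds}E_sG=\sum_{j\ge2}\frac1{j!}\int E_s(D_x^jG)\,w_j(x)\,\nu^j(dx).\tag{10}
$$
The rearrangement is justified because $|D^j_xG|\le2^j$ and $\int w_j\,d\nu^j/j!\le\alpha t^j$.

Write $\Delta=\Delta(2n)$. The regions $\{w_j>1\}$ contribute at most $\Delta$ to (10) in absolute value.

For the other regions, write $\eta=\zeta+\eta'$. Here $\zeta$ consists of singleton blocks, is Poisson with intensity $v_1\nu$, and is independent of $\eta'$. This is possible for every $s$, and the constant $v_1=(1+t)^{-1-a}$ is at least $1/2$. Apply (P2) to $\zeta$ given $\eta'$, and then Jensen's inequality, to get
$$
\sum_{j\ge1}\frac{2^{-j}}{j!}\int(E_sD^j_xG)^2\,d\nu^j\le E_sG^2 .
$$
Also $\sum_{j\ge2}(2^j/j!)\int_{w_j\le1}w_j^2\,d\nu^j\le\Delta$. The Cauchy-Schwarz inequality therefore gives
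$$
\Big|\frac d{ds}E_sG\Big|\le\sqrt{\Delta\,E_sG^2}+\Delta .\tag{11}
$$

Take $G=(dP_1-dP_0)/(dP_1+dP_0)$. Put $L=E_1G-E_0G=E_0G^2+E_1G^2$ and $V=\max_sE_sG^2$. Applying (11) to $G$ and to $G^2$, and using $G^4\le G^2$, we obtain
$$L\le\sqrt{\Delta V}+\Delta,\qquad V\le L+\sqrt{\Delta V}+\Delta .$$
Hence $\sqrt V\le(1+\sqrt3)\sqrt\Delta$ and $L\le4\Delta$. Finally, $h^2(P_1,P_0)\le L$. ∎

### 3.2. Lower bound

Suppose that $0\le g_k\le\min(1,w_k)$. Our test statistic is
$$
W=\sum_{A\subset\eta,\ |A|\ge2}g_{|A|}(A)-\hat g_0-\Big(\sum_{x\in\eta}\hat g_1(x)-\int\hat g_1\,d\nu\Big).\tag{12}
$$
Let $R$ be the same expression with the first sum restricted to sets $A$ whose points all lie in different blocks. Under $P_0$, $W=R$.

The variable $R$ is square integrable, because $\hat g_1$ is bounded, the first sum is at most $2^{|\eta|}$, and $\sum4^k\lambda_k<\infty$. It is a sum of $U$-statistics of the process of blocks, so its moments can be computed as in Reitzner and Schulte (2013). Since $\eta$ has mean measure $\nu$, (P1) gives $E_sR=0$, $E_sD_BR=0$, and
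$$E_sD^j_{B_1,\ldots,B_j}R=\sum_{x_1\in B_1}\cdots\sum_{x_j\in B_j}\hat g_j(x),\qquad j\ge2 .$$
By (P2), and (8) applied in each variable,
$$
E_sR^2\le\sum_{j\ge2}\frac{(1+2t)^j}{j!}\int\hat g_j^2\,d\nu^j .\tag{13}
$$

**Proposition 2.** *For a universal $c>0$, $h^2(P_1,P_0)\ge c\min\{1,\Delta(n/2)\}$. Moreover, $\|P_1-P_0\|\ge1-64/\Delta(n/2)$.*

**Proof.** We score a group only if none of its proper subgroups is already conspicuous. Let $\psi_k(x)=\min\{1,w_k(x)\}$ if $w_{|I|}(x_I)\le1$ for every nonempty proper subset $I$ of $\{1,\ldots,k\}$, and let $\psi_k(x)=0$ otherwise. Put $\Delta_k'=\int\psi_kw_k\,d\nu^k/k!$.

If the condition on subsets fails, then a minimal $I$ with $w_{|I|}(x_I)>1$ has $|I|\ge2$ and $\psi_{|I|}(x_I)=1$. Thus in all cases
$$\min\{1,w_k(x)\}\le\sum_{I:\,|I|\ge2}\psi_{|I|}(x_I).$$
Multiply by $w_k/k!$ and integrate. By (7),
$$
\Delta_k(n)\le\sum_{j=2}^k\frac{c_k}{c_j}\frac{t^{k-j}}{(k-j)!}\Delta_j',\qquad\text{and so}\qquad \Delta(n/2)\le\sum_{j\ge2}2^{-j}(1-t/2)^{-j-a}\Delta'_j .\tag{14}
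$$

Use (12) with $g_k=(3/5)^k\psi_k$, and set
$$
S=\sum_{k\ge2}\frac1{k!}\int g_kv_k\,d\nu^k\ \ge\ \frac1{1.1}\sum_{k\ge2}\Big(\frac6{11}\Big)^k\Delta'_k .
$$
Since $t\le1/10$ and $1/1.9<6/11$, (14) gives $\Delta(n/2)\le2S$.

Next we bound $\hat g_j$. Let $k>j\ge2$. If $\psi_k(x,x')>0$ for some $x'$, then $\psi_j(x)=w_j(x)$. Together with $\psi_k\le w_k$ and (7), this shows that
$$\hat g_j\le(3/5)^j(1-3t/5)^{-j-a}\psi_j .$$
Insert this in (13) and use $\psi_j^2\le\psi_jw_j$. For every $s$,
$$E_sR^2\le0.94^{-2}\sum_{j\ge2}(0.49)^j\Delta_j'\le2S .$$
In particular, $E_0W=0$ and $E_0W^2\le2S$.

Under $P_1$, positivity of the $g_k$ gives
$$W\ge W':=R+\sum_{B:\,|B|\ge2}g_{|B|}(B),$$
where the sum is over the blocks. That sum has mean $S$ and, as $g_k\le1$, variance at most $S$. Hence $E_1W'=S$ and ${\rm Var}_1W'\le6S$. By Chebyshev's inequality, the two error probabilities of the test $\{W>S/2\}$ add up to at most $32/S$. This proves the second claim.

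For the first claim, let $K=6+S$, so that $E_1W'^2\le KS$. Put $G=\min(W,K)$ and $h=h(P_1,P_0)$. Since $(w-K)_+\le w^2/(4K)$, we have $E_1G\ge3S/4$, while $E_0G\le0$. Also $E_0G^2\le2S$ and $E_1G_-^2\le KS$. The triangle inequality in $L^2$ gives $(E_1G_+^2)^{1/2}\le\sqrt{2S}+Kh$. Therefore, by the Cauchy-Schwarz inequality,
$$
\tfrac34S\le h\big\{(E_0G^2)^{1/2}+(E_1G^2)^{1/2}\big\}\le3h\sqrt{KS}+Kh^2 .
$$
This forces $h^2\ge S/\{25(6+S)\}$. ∎

### 3.3. Returning to a fixed sample size

Let $\tilde P$ be the law of $\sum_{i\le L}\delta_{X_i}$, where the $X_i$ follow (1) and $L$ is an independent Poisson$(n)$ variable. The next lemma is proved in the Appendix.

**Lemma 2.** *For a universal $C$ and $1\le n\le\alpha/10$, $h(\tilde P,P_1)\le Ct$.*

**Proof of Theorem 1.** By exchangeability, no information is lost in forgetting the order of the observations. Hence
$$h^2(\tilde P,P_0)=E\,h^2(M_L,F^L),\qquad \|\tilde P-P_0\|=E\|M_L-F^L\| .\tag{15}$$
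For integer $n$, $\mathbb P(L\ge n)\ge1/2$, so monotonicity gives $h^2(M_n,F^n)\le2h^2(\tilde P,P_0)$. The upper bound in (3) now follows from Proposition 1, Lemma 2 and (6).

For the lower bounds, use the Poisson construction with mean $n/2$. Then $\mathbb P(L>n)\le e^{-n/6}$, so the two quantities in (15) are at most $h^2(M_n,F^n)+2e^{-n/6}$ and $\|M_n-F^n\|+e^{-n/6}$. Apply Proposition 2 and Lemma 2. ∎

When the evidence consists of many faintly visible pairs, (10) also identifies the limit. Let $\Phi$ be the standard normal distribution function. See the Appendix for the proof.

**Theorem 2.** *Consider a sequence of models (1) with $a\in[0,1]$ and $t\to0$. Suppose that, for some $\sigma\in(0,\infty)$ and every $\epsilon>0$,*
$$
\frac{n^2}2\int_{w_2\le\epsilon}w_2^2\,dF^2\to\sigma^2,\qquad n^2\int_{w_2>\epsilon}w_2\,dF^2\to0,\qquad\sum_{k\ge3}\Delta_k(3n)\to0 .\tag{16}
$$
*Then $\|M_n-F^n\|\to2\Phi(\sigma/2)-1$.*

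## 4. Conjugate Priors

Let $\phi$ be the $d$-variate normal density with mean $\mu$ and covariance $\Sigma$. Under $H$, let $\Sigma$ be inverse Wishart with $m>d-1$ degrees of freedom, and let $(\mu|\Sigma)\sim{\rm N}(\mu_0,\Sigma/\kappa)$. When $d=1$, the inverse variance is gamma with shape $m/2$. Put $\rho=1/(1+\kappa)$. In this section and the next, constants may depend on $H$.

**Theorem 3.** *Fix this $H$, and let $\alpha\to\infty$ with $a\in[0,1]$.*

(a) *If $d=1$ and $(1+a)\,n\sqrt{\log\alpha}/\alpha\to u\in[0,\infty]$, then*
$$\|M_n-F^n\|\to2\Phi\big(u\sqrt{J/8}\big)-1,$$
*where*
$$
J=\frac{m\,\Gamma(m/2)^2(1-\rho^2)^{m+1}}{4\pi\,\Gamma((m+1)/2)^2}\int_0^{2\pi}\frac{|\cos\theta\sin\theta|^{m+1}}{(1-\rho\sin2\theta)^{m+2}}\,d\theta .
$$

(b) *If $d\ge2$, then $n_c\asymp\alpha^{1-(d-1)/(2m)}$.*

**Proof.** After an affine change of the data, and with $z=(x'-\rho x)/\sqrt{1-\rho^2}$,
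$$
f_1(x)=b_1(1+|x|^2)^{-(m+1)/2},\qquad f_2(x,x')=b_2\{(1+|x|^2)(1+|z|^2)-(x\cdot z)^2\}^{-(m+2)/2}.
$$
Here $b_1$ and $b_2$ are normalizing constants. It follows that $f_2(x,x)/f_1(x)\le C/(1+|x|)$. Splitting the integral for $T$ at $|x|=\alpha^{1/m}$ gives
$$T\le C\log\alpha\quad(d=1),\qquad T\le C\alpha^{(d-1)/m}\quad(d\ge2).\tag{17}$$

(a) By monotonicity in $n$ it suffices to treat $0<u<\infty$, so that $t\asymp(\log\alpha)^{-1/2}$. We check (16). By Lemma 1 and (17), its third quantity is $O(t^3\log\alpha)$, which tends to zero.

Let $K(x,x')=f_2(x,x')/\{f_1(x)f_1(x')\}$, so that $w_2=c_2K/\alpha$. Use polar coordinates $(r,\theta)$ for $(x,x')$. Then $K\le C(1+r)^m$ and $F_2(r>r_0)\le Cr_0^{-m}$. For fixed $\epsilon$ we thus have $F_2(w_2>\epsilon)=O(1/\alpha)$, and the second quantity in (16) is $O(t^2)$.

The first quantity equals $\frac12c_2^2t^2\int_{w_2\le\epsilon}K\,dF_2$. Choose $r_0$ to be a small multiple of $\alpha^{1/m}$, so that $w_2\le\epsilon$ on $\{r\le r_0\}$. The region $\{r>r_0\}$ contributes $O(1)$ to the integral. For $d=1$,
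$$b_1=\frac{\Gamma((m+1)/2)}{\sqrt\pi\,\Gamma(m/2)},\qquad b_2=\frac m{2\pi\sqrt{1-\rho^2}} .$$
The function $r^2Kf_2$ is bounded, and as $r\to\infty$ it converges to
$$
\frac{b_2^2}{b_1^2}\,|\cos\theta\sin\theta|^{m+1}\Big(\frac{1-\rho^2}{1-\rho\sin2\theta}\Big)^{m+2}.
$$
The integral of this limit over $\theta$ is $mJ$. Hence $\int_{r\le r_0}K\,dF_2\sim mJ\log r_0\sim J\log\alpha$. Theorem 2 applies with $\sigma^2=u^2J/2$.

(b) The lower bound on $n_c$ follows from Lemma 1 and (17). For the upper bound, let $r=\alpha^{1/m}$. Consider the pairs for which $r\le|x|\le2r$, the component of $z$ in the direction of $x$ lies in $[r,2r]$, and the orthogonal component has length at most one. This set has volume of order $r^{d+1}$. On it, $f_2\ge cr^{-m-2}$ and $|x'|\ge r$, so $w_2\ge cr^m/\alpha=c$. Thus $\alpha e_2\ge cr^{d-1}$. Now take $k=2$ in (5). ∎

**Remark 2.** With uniform weights and $d=1$, consider the range $n\ll N\ll n\sqrt{\log n}$. By Theorem 5 of Ishwaran and Zarepour (2002), the posterior mean of the mixing distribution has already reverted to $H$. By Theorem 3, the marginal law is still asymptotically singular to that of the parametric model. The two forms of collapse therefore do not occur together. The proof shows why: each of about $\log N$ scales in the tail of the variance prior contributes equally to the evidence for ties.

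## 5. Gamma Priors for the Variance

Pairs decide the examples above. This changes when $H$ favors small variances. Larger ties are rarer than pairs, but they are also harder to imitate by chance.

**Theorem 4.** *Let $\phi$ be the univariate normal kernel. Under a fixed $H$, let the mean have a nondegenerate normal law, and let the variance be independent of it and gamma with shape $\beta/2$, where $0<\beta<1$. As $\alpha\to\infty$ with $a\in[0,1]$,*
$$
n_c\asymp\alpha^{1/\gamma},\qquad \gamma=\gamma(\beta)=\max_{k\ge2}\gamma_k,\qquad\gamma_k=\frac{k(k-1-\beta)}{(k-1)^2}.
$$
*The maximum is attained at $k$ exactly when $\beta_{k-1}\le\beta\le\beta_k$, where $\beta_k=k(k-1)/(k^2+k-1)$. For every other fixed $k$, $\Delta_k(n)\to0$ when $n=O(n_c)$.*

The proof is in the Appendix. Pairs decide for $\beta<2/5$, triples for $2/5<\beta<6/11$, quadruples for $6/11<\beta<12/19$, and so on. The exponent decreases from 2 to 1 as $\beta$ increases from 0 to 1.

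For example, take uniform weights and $\beta=1/2$, and let $N\to\infty$. The sieve merges with its limit if $N\gg n^{9/8}$, and separates from it if $N\ll n^{9/8}$. At the transition there are about $n^{7/8}$ tied pairs, but their contribution to $\Delta$ vanishes. The transition is caused by a few very tight triples.

## 6. Appendix: Proofs

**Proof of Corollary 1.** By (2) and (5), $\Delta(2n)\le\sum_{k\ge2}(2n/n_c)^k$. Part (a) follows from (3), since (6) gives $t\to0$.

For (b), suppose first that $n_c/\alpha\to0$. By monotonicity we may decrease $n$ so that $t\to0$ while still $n/n_c\to\infty$. Choose $k$ with $\alpha(\alpha e_k)^{-1/k}\le2n_c$. Then
$$\Delta(n/4)\ge k^{-1}\{n/(8n_c)\}^k\ge\{n/(16n_c)\}^k\to\infty,$$
and (4) applies.

By passing to subsequences, it remains to treat a fixed nondegenerate $(\phi,H)$ with $n/\alpha\to\infty$. There is a set $A$ for which $\psi(y)=\int_A\phi(x|y)\,dx-F(A)$ has $H(\psi^2)>0$. Let $\hat F$ be the empirical distribution of the data. The statistic $\sqrt\alpha\{\hat F(A)-F(A)\}$ tends to zero in probability under $F^n$, and equals $\sqrt\alpha\,Q(\psi)+o_p(1)$ under (1).

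Represent $Q$ by normalized gamma weights. The denominator of $Q(\psi)$ is $\alpha\{1+o_p(1)\}$. The numerator has mean zero and variance $\alpha(1+a)H(\psi^2)$, and it is asymptotically normal. For $a>0$ this is Lyapunov's theorem, since the third absolute moments of the summands add up to $O(\alpha)$. For $a=0$, every cumulant is $O(\alpha)$. Hence the statistic separates the two laws. ∎

**Proof of Lemma 2.** In the construction of $P_1$, let $L'$ be the number of points. Let $\alpha'$ be $a$ times the number of weights if $a>0$, and let $\alpha'=\alpha$ if $a=0$. Given $\alpha'$, the sum of the weights is Gamma$(\alpha')$ and is independent of the normalized weights. Therefore, given $(\alpha',L')$, the process $\eta$ consists of $L'$ observations from (1) with parameters $(a,\alpha')$. Let $P'$ be the law obtained by drawing these $L'$ observations with parameters $(a,\alpha)$ instead.

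We first compare $P'$ with $\tilde P$. They differ only in the law of the number of points, and the law of $L'$ does not depend on $H$. Apply Proposition 1 with $H$ a point mass, for which $e_k=\min(1,c_k/\alpha^{k-1})\le k/\alpha$. This gives
$$h^2(P',\tilde P)\le4\sum_{k\ge2}k(2t)^k\le Ct^2 .$$

We next compare $P_1$ with $P'$. When $a>0$ the number of weights is Poisson$(N)$. Hence in all cases
$$E(\alpha'-\alpha)^2\le\alpha,\qquad E(\alpha'-\alpha)^4\le4\alpha^2,\qquad E(L'^2|\alpha')=t\alpha'+t^2\alpha'(1+\alpha').$$
Let $A=\{|\alpha'-\alpha|\le\alpha/2,\ L'\le\alpha/4\}$. Since $n\ge1$, Markov's inequality gives $\mathbb P(A^c)\le Ct^2$.

On $A$, suppose that the first $i<L'$ observations form $j$ blocks. In the two urns, the next observation joins an existing block with probabilities
$$q'=\frac{i+aj}{\alpha'+i},\qquad q=\frac{i+aj}{\alpha+i}\le\frac25 .$$
Given that it does so, the choice of block has the same law in both urns. The relative entropy of this step is at most
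$$\frac{(q'-q)^2}{q(1-q)}\le\frac{Ci(\alpha'-\alpha)^2}{\alpha^3}.$$
Sum over $i$ by the chain rule. Since $h^2$ is jointly convex and is at most the relative entropy,
$$h^2(P_1,P')\le2\mathbb P(A^c)+C\alpha^{-3}E\{L'^2(\alpha'-\alpha)^2;A\}\le Ct^2 .$$
The triangle inequality completes the proof. ∎

**Proof of Theorem 2.** Choose $\epsilon_n\to0$ so slowly that the first two limits in (16) hold with $\epsilon=\epsilon_n$. Put $g=w_21\{w_2\le\epsilon_n\}$, and define $W$ and $R$ by (12) with $g_2=g$ and $g_k=0$ for $k\ge3$. All estimates below are uniform in $s\in[0,1]$.

The difference $W-R$ is the sum of $g$ over pairs within blocks. Its mean is $\frac s2\int gw_2\,d\nu^2=s\sigma^2+o(1)$. Its variance is at most
$$\epsilon_n\sum_k\lambda_k\binom k2^2\int g\,dF_2\le C\epsilon_n\alpha t^2\int g\,dF_2=O(\epsilon_n).$$

Mark the singleton blocks that form the process $\zeta$ in the proof of Proposition 1, and put
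$$U=\sum_{\{x,x'\}\subset\zeta}g(x,x')-v_1\sum_{x\in\zeta}\hat g_1(x)+v_1^2\hat g_0 .$$
Both $U$ and $R$ have mean zero, and only the term $j=2$ of (P2) is nonzero for them. The expected second difference of $U$ is that of $R$ restricted to marked blocks. By (P2) and (13),
$$E_s(R-U)^2\le\tfrac12\{(1+2t)^2-v_1^2\}\int g^2d\nu^2\to0 .$$
Thus $W-s\sigma^2-U\to0$ in $L^2$, and $E_sW^2$ is bounded.

Let $|G|\le1$. By (16), all of (10) is $o(1)$, uniformly in $G$, except for the term $\frac12\int gE_sD_x^2G\,d\nu^2$. By (P1), this term equals $v_1^{-2}E_s(GU)$. Since $v_1\to1$,
$$\frac d{ds}E_sG=E_s\{G\,(W-s\sigma^2)\}+o(1).\tag{18}$$

Put $\ell_s=\exp(sW-s^2\sigma^2/2)$ and fix $K<\infty$. For any event $A\subset\{|W|\le K\}$, (18) shows that $u\mapsto E_u(1_A\ell_s/\ell_u)$ has derivative $o(1)$. Hence, uniformly in such $A$,
$$P_s(A)=E_0(\ell_s1_A)+o(1).\tag{19}$$

The variable $W$ is tight under every $P_s$. So (19) implies that any subsequential weak limit $W_\infty$ of $W$ under $P_0$ satisfies $E\exp(sW_\infty)=\exp(s^2\sigma^2/2)$ for $0\le s\le1$. A Laplace transform on an interval determines the law, so $W_\infty\sim{\rm N}(0,\sigma^2)$. Using (19) with $s=1$, and tightness again,
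$$\|P_1-P_0\|\to E\big(1-e^{W_\infty-\sigma^2/2}\big)_+=2\Phi(\sigma/2)-1 .$$

Finally, $n\to\infty$, because the first quantity in (16) is at most $\epsilon nt$. The argument above applies equally with Poisson means $n\pm n^{2/3}$. By Lemma 2, (15) and monotonicity, $\|M_n-F^n\|$ has the same limit. ∎

**Proof of Theorem 4.** With $u=1/(k-1)$, we have $\gamma_k=1+(1-\beta)u-\beta u^2$. Thus the maximum is attained and $\gamma>1$. Moreover, $\gamma_k\ge\gamma_{k+1}$ exactly when $\beta\le\beta_k$, which identifies the maximizers.

Put $\theta_k=\beta(k-1)/(k-1-\beta)$, so that $1/\gamma_k=(k-1+\theta_k)/k$. We show, with constants that may depend on $k$ and $\theta$, that
$$
e_k\ge c\alpha^{-\theta_k},\qquad\text{and}\qquad e_k\le C\alpha^{-\theta}\quad\text{if }0<\theta<1\text{ and }\theta\le\theta_k .\tag{20}
$$

These bounds imply the theorem. The first gives $n_c\le C\alpha^{1/\gamma}$. For the reverse inequality, put $\theta=k/\gamma-k+1$, which satisfies $\theta<1$ and $\theta\le\theta_k$. If $\theta\le0$, then $e_k\le1$ already gives $\alpha(\alpha e_k)^{-1/k}\ge\alpha^{1/\gamma}$. Only finitely many $k$ remain, and the second bound in (20) covers them. If $\gamma_k<\gamma$, we can apply (20) with some $\theta'>\theta$. Then $\Delta_k(n)=O(\alpha^{\theta-\theta'})\to0$ for $n=O(n_c)$.

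To prove (20), rescale so that the mean is ${\rm N}(0,1)$. Let $b$ be the rate of the gamma law and put $\omega=\sqrt{2b}$. For $x\in\Re^k$, let $\bar x$ be the average of the coordinates and $r^2=\sum(x_i-\bar x)^2$. Then
$$
f_k(x)=C\int_0^\infty\frac{\tau^{(\beta-k-1)/2}}{\sqrt{\tau+k}}\exp\Big\{-\frac{r^2}{2\tau}-\frac{k\bar x^2}{2(\tau+k)}-b\tau\Big\}\,d\tau .\tag{21}
$$
For $k\ge2$, after integrating over directions, Lebesgue measure is proportional to $r^{k-2}\,dr\,d\bar x$.

For the lower bound, suppose that $|\bar x|\le1$ and $r\le1$. Restricting (21) to $r^2\le\tau\le2r^2$ gives $f_k\ge cr^{\beta-k+1}$. Since $f_1\le1$, we have $w_k\ge c$ when also $r\le\delta:=\alpha^{-(k-1)/(k-1-\beta)}$. This region has $F_k$-probability at least $c\delta^\beta=c\alpha^{-\theta_k}$.

For the upper bound, note that $|x|^2=r^2+k\bar x^2$ and
$$\frac{0.81|x|^2}{2(\tau+k)}+b(\tau+k)\ge0.9\,\omega|x| .$$
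So the exponent in (21) is at most $-0.19r^2/(2\tau)-0.9\omega|x|+bk$. This gives the first of the estimates
$$
f_k(x)\le Cr^{\beta-k+1}e^{-0.9\omega|x|}\quad(k\ge2),\qquad ce^{-1.2\omega|x|}\le f_1(x)\le Ce^{-0.9\omega|x|}.\tag{22}
$$
The upper bound on $f_1$ follows in the same way. The lower bound follows by restricting $\tau$ to $[|x|/\omega,\,|x|/\omega+1]$. We now split the integral for $e_k$ into three regions.

First, the event that $f_1(x_i)<1/\alpha$ for some $i$ has $F_k$-probability at most
$$k\alpha^{-\theta}\int f_1^{1-\theta}\,dx\le C\alpha^{-\theta}.$$

Second, suppose that this event fails and $r>1$. Then $w_k\le Cf_k/\{\alpha f_1(x_1)f_1(x_2)\}$. By (22), this region contributes at most
$$\frac C\alpha\int\exp\{-(1.8-1.2\sqrt2)\,\omega|x|\}\,dx\le\frac C\alpha .$$

Third, suppose that $r\le1$. Put $q=e^{-1.2\omega|\bar x|}$. Since $|x|\ge\sqrt2|\bar x|$ and $|x_i|\le|\bar x|+1$, (22) gives $f_k\le Cqr^{\beta-k+1}$ and $f_1(x_i)\ge cq$. The contribution is at most $C\int q\,I(\alpha q)\,d\bar x$, where
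$$I(y)=\int_0^1r^{\beta-1}\min\{1,\ y^{1-k}r^{\beta-k+1}\}\,dr .$$
We claim that $I(y)\le Cy^{-\theta}$ for all $y>0$. If $\theta<\theta_k$, this follows from $\min(1,z)\le z^{\theta/(k-1)}$. If $\theta=\theta_k<1$, then $2\beta<k-1$, and rescaling $r$ gives
$$I(y)\le y^{-\theta_k}\int_0^\infty r^{\beta-1}\min(1,r^{\beta-k+1})\,dr,$$
where the integral is finite. The third region therefore contributes at most $C\alpha^{-\theta}\int q^{1-\theta}d\bar x\le C\alpha^{-\theta}$. This proves (20). ∎

## References

Deheuvels, P. and Pfeifer, D. (1986). A semigroup approach to Poisson approximation. *Ann. Probab.* **14**, 663-676.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8**, 745-764.

Escobar, M. D. and West, M. (1995). Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.* **90**, 577-588.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209-230.

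Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Ishwaran, H. and Zarepour, M. (2002). Dirichlet prior sieves in finite normal mixtures. *Statist. Sinica* **12**, 941-963.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150**, 663-690.

Last, G. and Penrose, M. D. (2017). *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2020). Independent finite approximations for Bayesian nonparametric inference. arXiv:2009.10780.

Reitzner, M. and Schulte, M. (2013). Central limit theorems for $U$-statistics of Poisson point processes. *Ann. Probab.* **41**, 3879-3909.

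Roos, B. (2003). Poisson approximation of multivariate Poisson mixtures. *J. Appl. Probab.* **40**, 376-390.

Stam, A. J. (1978). Distance between sampling with and without replacement. *Statist. Neerlandica* **32**, 81-91.

Tang, J. and Polyanskiy, Y. (2023). Capacity of noisy permutation channels. *IEEE Trans. Inform. Theory* **69**, 4145-4162.
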